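# Many-Particle Capacity of Finite-Lifetime Molecular Timing Channels With and Without Guard Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the diffusion-based molecular timing (DBMT) channel, a transmitter releases $M$ identical particles once per slot, at a time that carries the message. The particles have Lévy-distributed delays and a deterministic finite lifetime $\tau_n$, and their arrival times are observed exactly. Farsad, Murin, Eckford, and Goldsmith studied this channel when every slot ends with a guard interval of length $\tau_n$. Their lower bounds on capacity grow at most poly-logarithmically in $M$, and their general upper bound is linear. We allow any guard interval $\tau_g\ge0$, so that particles may arrive out of order. As $M\to\infty$, we give a single-letter formula for the capacity with error $o(\sqrt M)$, uniformly in the symbol interval, the guard interval, and the lifetime. With no guard interval and the best symbol interval, the capacity is $\kappa f(\tau_n)\sqrt{M/F(\tau_n)}+o(\sqrt M)$ nats per second. Here $f$ and $F$ are the Lévy density and distribution function, and $\kappa$ is a universal constant with $0.251<\kappa<0.298$. For fixed $0<\tau_g\le\tau_n$, which includes the original model, the capacity with the best symbol interval is $(\ln M-\ln\ln M)/\tau_g+O(1)$.

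## I. Introduction

A molecular communication system carries messages on small particles that travel through a fluid. In a timing channel the message selects the instants of release, and the receiver sees when particles reach it. Under pure diffusion the travel time has a Lévy distribution. The particles are identical and can overtake one another, so the receiver does not know which release caused a given arrival. This is the main obstacle to computing a capacity per unit time.

Earlier works handle the obstacle in different ways. The capacity per use of a memoryless timing channel with drift was bounded in [2], [3]. Identical particles with individually chosen release times were studied in [4], [5]. For concentration modulation with memory, block-memoryless bounds were given in [6]. Slotted timing modulation with out-of-order arrivals was considered in [7], which designed detectors for one particle per slot.

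The closest work is that of Farsad, Murin, Eckford, and Goldsmith [1]. There, $M$ particles are released simultaneously within a *symbol interval* $\tau_x$, and they vanish after a *lifetime* $\tau_n$. The transmitter then waits a further $\tau_n$ seconds, which makes the channel memoryless. The upper bound in [1, Thm. 5] is linear in $M$. For a fixed lifetime, the best lower bound [1, Thm. 7] is asymptotic to $(\ln M)/(2\tau_n)$, and poly-logarithmic growth is observed numerically when the lifetime is optimized. The extension to channels with memory is left open in [1].

In this work we keep the particles, the receiver, and the rule of one simultaneous release per slot, but we let the waiting time be any *guard interval* $\tau_g\ge0$. For a fixed diffusion parameter and $M\to\infty$, we prove the following.

1. The capacity is given by a single-letter formula up to $o(\sqrt M)$, uniformly in $\tau_x$, $\tau_g$, and $\tau_n<\infty$ (Theorem 5, our main result).
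2. With $\tau_g=0$ and $\tau_x$ optimized, the capacity grows as $\sqrt M$. We identify the coefficient for each lifetime and for the best lifetime (Corollary 2).
3. For fixed $0<\tau_g\le\tau_n$ and $\tau_x$ optimized, the capacity is $(\ln M-\ln\ln M)/\tau_g+O(1)$ (Theorem 6). For a fixed lifetime, this reduces the gap left in [1] to an additive constant.

The gain comes from the instant at which a burst of particles expires. At that instant the arrival rate drops abruptly. With slots of length of order $M^{-1/2}$, the drop can still be located against the noise of the many overlapping bursts. The value of the trailing edge for detecting an *isolated* burst was recognized in [8], through the last-arrival detector.

Our proofs borrow several ideas. The comparison with a Poisson process adapts the method of Han and Niles-Weed [9], who bound $\chi^2$ divergences through permanents and complex Gaussian moments; see [10] for scalar Poisson approximation in $\chi^2$. The first upper bound is a covering argument in the manner of [11], used for permutation channels in [9], [12]. The limiting channel is the classical change-point model in white noise [13]. We bound its capacity using Dufresne's identity [14] and a random initial condition of the kind used in [15], [16].

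Section II defines the channel. Section III gives bounds valid for every $M$, and Section IV studies the limiting channel. Section V proves the asymptotic results. Section VI evaluates the constants, and Section VII concludes.

## II. System Model and Problem Formulation

### A. Notation

Information is measured in nats, and $\gamma$ is Euler's constant. We write $D(P\|Q)$ for relative entropy and $D_2(P\|Q)=\ln\int(dP/dQ)^2dQ$, so that $D\le D_2$. By the Cauchy–Schwarz inequality, every function $\phi$ with values in $[0,1]$ satisfies
$$(\mathbb E_P\phi)^2\le e^{D_2(P\|Q)}\,\mathbb E_Q\phi. \tag{1}$$
Standard facts about mutual information and coding can be found in [17].

The law of the Poisson process with intensity $\lambda$ is $Q_\lambda$. If $\mu>0$ wherever $\lambda>0$, then at a point set $Y$ we have $dQ_\lambda/dQ_\mu=e^{\int(\mu-\lambda)}\prod_{y\in Y}\lambda(y)/\mu(y)$. We use the standard consequences
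$$D_2(Q_\lambda\|Q_\mu)=\int\frac{(\lambda-\mu)^2}{\mu},\qquad \int\sqrt{dQ_\lambda\,dQ_\mu}=e^{-\frac12\int(\sqrt\lambda-\sqrt\mu)^2}. \tag{2}$$
The second identity needs no condition on the supports.

### B. Diffusion-Based MT Channel with a Guard Interval

Fix the diffusion parameter $c>0$. The Lévy density and distribution function vanish for $t\le0$, and for $t>0$ they are
$$f(t)=\sqrt{\frac{c}{2\pi t^3}}\,e^{-c/(2t)},\qquad F(t)=\operatorname{erfc}\sqrt{\frac{c}{2t}}.$$
Let $\tau_x>0$, $\tau_g\ge0$, and $0<\tau_n<\infty$. The slot length is $\tau=\tau_x+\tau_g$, and slot $k$ starts at $t_k=(k-1)\tau$. We assume the following.

- **A1)** For $k=1,\dots,K$, exactly $M$ particles are released at time $t_k+u_k$, where $u_k\in[0,\tau_x]$ is the input.
- **A2)** The delays of all particles are independent with density $f$. A particle whose delay exceeds $\tau_n$ never arrives.
- **A3)** The receiver is synchronized with the transmitter and observes the unlabeled set $Y$ of arrival times.

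Thus $Y\subset[0,L]$, where $L=K\tau+\tau_n$. Let $P_u$ be the law of $Y$ given $u=(u_1,\dots,u_K)$. With $g(t)=f(t)\mathbb 1\{t\le\tau_n\}$, the mean arrival rate is
$$\lambda_u(t)=M\sum_{k=1}^K g(t-t_k-u_k).$$
Define
$$p=F(\tau_n),\qquad J=f(\tau_n),\qquad G=f(\min\{\tau_n,c/3\}),\qquad \sigma=\sigma(\tau_n)=\frac{J}{\sqrt p}.$$
The function $g$ has integral $p$, a downward jump $J$ at $\tau_n$, maximum $G$, and total variation $2G$. We also set $f_1=\sup|f'|$ and $f_2=f_1+\int|f''|$. These are finite and depend only on $c$.

### C. Capacity Formulation

**Definition 1 (Code).** A code of length $K$ and rate $R$ has $\lceil e^{K\tau R}\rceil$ equiprobable messages, an encoder from messages to $[0,\tau_x]^K$, and a decoder that estimates the message from $Y$.

**Definition 2 (Capacity).** The capacity $\mathsf C_M(\tau_x,\tau_g,\tau_n)$ is the supremum of the rates at which the average error probability can be made to vanish as $K\to\infty$, all other parameters being fixed. We write
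$$\mathsf C_M(\tau_g,\tau_n)=\sup_{\tau_x}\mathsf C_M(\tau_x,\tau_g,\tau_n),\qquad \mathsf C_M^*=\sup_{\tau_g,\tau_n}\mathsf C_M(\tau_g,\tau_n).$$

*Remark 1.* For $\tau_g=\tau_n$, every arrival falls in the slot of its release. The vector output of [1] is then a random ordering of that slot's arrivals and erasures, and the ordering carries no information. Hence $\mathsf C_M(\tau_n,\tau_n)$ is the capacity $\mathsf C_M(\tau_n)$ of [1].

## III. Capacity Bounds for Any Number of Particles

This section gives an upper bound (Theorem 1) and a lower bound (Theorem 2). Both rest on a comparison of $P_u$ with a Poisson law.

### A. Comparison with a Poisson Process

The output is not Poisson, because each burst contains exactly $M$ particles. Define
$$a=\inf_{0<s\le1}\left\{\frac M\tau\ln\frac1s+\frac Gp\ln\frac1{1-sp}\right\}.$$

**Lemma 1.** For every $K$ and $u$, we have $D_2(P_u\|Q_{\lambda_u})\le aL$.

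*Proof:* See Appendix A. ∎

The choice $s=1$ gives a bound that does not depend on $M$ or $\tau$:
$$a\le a_1:=\frac Gp\ln\frac1{1-p}. \tag{3}$$
We also need a bound for long lifetimes. For any fixed $\tau_0>0$, uniformly over $\tau_n\ge\tau_0$,
$$a=O(\ln M)\qquad\text{if }\tau_n\le M\text{ or }\tau\ge1/M. \tag{4}$$
In the first case, use (3) and $1-p\ge 1-F(M)\sim\sqrt{2c/(\pi M)}$. In the second, $s=1/(1+M^{-2})$ gives $a\le1+(G/p)\ln(1+M^2)$.

### B. An Upper Bound

For each $t$, the intervals $t-[t_k,t_k+\tau]$ have disjoint interiors. The oscillations of $g$ on them therefore sum to at most $2G$. If $\tau_n\le t\le K\tau$, they also cover $[0,\tau_n]$. Comparing $g(t-t_k-u_k)$ with the average of $g$ over the $k$th interval gives
$$\left|\lambda_u(t)-Mp/\tau\right|\le2GM,\qquad \tau_n\le t\le K\tau. \tag{5}$$

**Theorem 1.** Let $\psi(x)=\ln(1+x)+\min\{1,x\}$ and $r=4G^2M\tau_x\tau/p$. For all parameters,
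$$\mathsf C_M(\tau_x,\tau_g,\tau_n)\le\frac{\psi(r)}\tau+a\le4G\sqrt{\frac Mp}+a.$$

*Proof:* Divide $[0,\tau_x]$ into $N=\lceil r\rceil$ equal cells, and define
$$\mu_u(t)=M\sum_k\sup\{g(t-t_k-v):v\text{ in the cell of }u_k\}.$$
The oscillation bound gives $0\le\mu_u-\lambda_u\le2GM$. The oscillation of $g$ on a sliding window of length $\tau_x/N$ integrates to at most $2G\tau_x/N$. Hence $\int(\mu_u-\lambda_u)\le2GMK\tau_x/N$.

On $[\tau_n,K\tau]$, (5) gives
$$\frac{\mu_u-\lambda_u}{\mu_u}\le\frac{2GM}{2GM+\lambda_u}\le\frac{2G\tau}p.$$
The rest of $[0,L]$ has length at most $2\tau_n$. Therefore
$$\int\frac{(\mu_u-\lambda_u)^2}{\mu_u}\le\frac{Kr}N+4GM\tau_n.$$

Up to a constant, $\ln(dQ_{\lambda_u}/dQ_{\mu_u})$ is a sum over the arrivals. Its mean is thus the same under $P_u$ and $Q_{\lambda_u}$. By Lemma 1 and (2),
$$D(P_u\|Q_{\mu_u})=D(P_u\|Q_{\lambda_u})+D(Q_{\lambda_u}\|Q_{\mu_u})\le aL+\frac{Kr}N+4GM\tau_n.$$
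The intensity $\mu_u$ depends only on the $K$ cell indices. Conditioning on these indices, we get for any random input $U$
$$I(U;Y)\le K\ln N+\sup_uD(P_u\|Q_{\mu_u}).$$
Since $\ln N+r/N\le\psi(r)$, Fano's inequality gives the first bound. The second follows from $\psi(r)\le2\sqrt r$ and $\tau_x\le\tau$. ∎

The next lemma covers the parameters that (4) leaves out.

**Lemma 2.** There is a constant $A_c$, depending only on $c$, such that for $\tau\le1$ and $\tau_n\ge2$,
$$\mathsf C_M(\tau_x,\tau_g,\tau_n)\le A_cM\big(\tau+\tau_n^{-3/2}\big).$$

*Proof:* See Appendix B. ∎

### C. A Lower Bound

We separate the jump of $g$ from its continuous part. Write $g(t)=\tilde g(t)-J\mathbb 1\{t>\tau_n\}$, where $\tilde g(t)=f(\min\{t,\tau_n\})$. If $\lambda_0$ is the rate for the all-zero input, then
$$\lambda_u=\lambda_0+Mb_u+MJ\chi_u, \tag{6}$$
where
$$b_u(t)=-\sum_k\int_0^{u_k}\tilde g'(t-t_k-v)\,dv,\qquad \chi_u(t)=\sum_k\mathbb 1\{0<t-\tau_n-t_k\le u_k\}.$$
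The signal $\chi_u$ consists of disjoint pulses of widths $u_1,\dots,u_K$. All the intersymbol interference is in $b_u$. This is the convolution of $-\tilde g'$ with an indicator function. Since $\int|\tilde g'|\le2G$ and $\tilde g'$ has total variation at most $f_2$,
$$|b_u(t)|\le2G,\qquad|b_u(t)-b_u(t')|\le f_2|t-t'|. \tag{7}$$

**Theorem 2.** If $\tau\le2\tau_n$ and $\tau_x/\tau\le J/(20f_1\tau_n)$, then
$$\mathsf C_M(\tau_x,\tau_g,\tau_n)\ge\frac1\tau\ln\frac{J^2M\tau_x\tau}{320\,G\tau_n}-a.$$

*Proof:* At most $\tau_n/\tau+2\le5\tau_n/\tau$ slots meet $[t-\tau_n,t]$. Hence
$$\lambda_u\le5MG\tau_n/\tau,\qquad|b_u|\le5f_1\tau_x\tau_n/\tau\le J/4.$$
By (6), $|\lambda_u-\lambda_{u'}|\ge MJ/2$ wherever $\chi_u\ne\chi_{u'}$. That set has measure $\sum_k|u_k-u_k'|$, so
$$\frac12\int\big(\sqrt{\lambda_u}-\sqrt{\lambda_{u'}}\big)^2\ge\alpha\sum_k|u_k-u'_k|,\qquad\alpha=\frac{J^2M\tau}{160\,G\tau_n}.$$

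Draw all code symbols independently and uniformly from $[0,\tau_x]$. Two independent symbols satisfy $\mathbb Ee^{-\alpha|U-U'|}\le2/(\alpha\tau_x)$. Use maximum-likelihood decoding for the Poisson laws $Q_{\lambda_u}$. By (2) and the Bhattacharyya union bound, some code has error probability at most $e^{K\tau R}(2/(\alpha\tau_x))^K$ under those laws.

Now use the same code and decoder on the true channel. By (1), Lemma 1, and Jensen's inequality, the square of the error probability is at most $e^{aL}$ times this bound. It vanishes if $R<\tau^{-1}\ln(\alpha\tau_x/2)-a$. ∎

## IV. The Gaussian Edge Channel

For short slots, (5) and (6) describe a pulse of unknown width on a large, nearly constant background. Its Gaussian counterpart is the following.

**Definition 3 (Edge Channel).** For $\rho\ge0$, the edge channel has input $U\in[0,\rho]$ and output
$$Z(s)=\min\{s,U\}+W(s),\qquad0\le s\le\rho,$$
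where $W$ is an independent standard Brownian motion. Let $\Gamma(\rho)$ be the supremum of $I(U;Z)$ over input laws, and define
$$\kappa=\sup_{\rho>0}\frac{\Gamma(\rho)}{\sqrt\rho}.$$

Let $X_0,X_1$ be independent unit exponential variables. Set $S_i=2/X_i$ and $S=S_0+S_1$. Dufresne's identity [14] states that
$$\int_0^\infty e^{W(s)-s/2}\,ds\quad\text{has the law of }S_0. \tag{8}$$
From $\mathbb E\ln X_i=-\gamma$ and $\mathbb E\ln(X_0+X_1)=1-\gamma$, we obtain
$$\mathbb E\ln S_i=\ln(2e^\gamma),\qquad\mathbb E\ln S=\ln(2e^{1+\gamma}). \tag{9}$$
Moreover, $1/S=\frac12(X_0+X_1)\Theta(1-\Theta)$, where $\Theta=X_0/(X_0+X_1)$ is uniform and independent of $X_0+X_1$. Hence
$$\mathbb ES^{-1}=\frac16,\qquad\mathbb ES^{-1/2}=\frac1{\sqrt2}\cdot\frac{3\sqrt\pi}4\cdot\frac\pi8<0.3692. \tag{10}$$

**Theorem 3.** For every $\rho>0$,
$$\ln\frac{\rho+4e^\gamma}{2e^{1+\gamma}}\le\Gamma(\rho)\le\mathbb E\ln\Big(1+\frac\rho S\Big)\le\ln\Big(1+\frac\rho6\Big).$$

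*Proof:* Under input $v$, the output has density $\Lambda(v)=e^{Z(v)-v/2}$ with respect to Wiener measure. Take $S_0,S_1$ independent of $(U,W)$, and define
$$\nu=S_0\delta_0+\mathrm{Leb}_{[0,\rho]}+S_1\delta_\rho,\qquad\Xi=\int\Lambda\,d\nu.$$
Given $U=u$, we have $\Lambda(v)/\Lambda(u)=e^{W(v)-W(u)-|v-u|/2}$. Splitting the integral at $u$ gives
$$\frac\Xi{\Lambda(u)}=\sum_{i=0}^1\left[\int_0^{l_i}e^{W_i(s)-s/2}ds+e^{W_i(l_i)-l_i/2}S_i\right].$$
Here $l_0=u$, $l_1=\rho-u$, and $W_0,W_1$ are independent Brownian motions. By (8) and the Markov property, each bracket has the law of $S_0$. The brackets are independent. Thus $\Xi/\Lambda(u)$ has the law of $S$ *for every* $u$.

For the upper bound, consider the output law whose density is the average of $\Xi/(S+\rho)$ over $S_0,S_1$. By Jensen's inequality, the divergence of the output under input $u$ from this law is at most
$$\mathbb E\ln\frac{\Lambda(u)(S+\rho)}\Xi=\mathbb E\ln(S+\rho)-\mathbb E\ln S.$$
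This bounds $I(U;Z)$ for every input law. The last inequality of the theorem follows from Jensen's inequality and (10).

For the lower bound, use the input law
$$\pi=\frac{2e^\gamma\delta_0+\mathrm{Leb}_{[0,\rho]}+2e^\gamma\delta_\rho}{\rho+4e^\gamma}$$
and the auxiliary posterior $\hat\pi(dv)=\Lambda(v)\nu(dv)/\Xi$. Then
$$I(U;Z)=I(U;Z,S_0,S_1)\ge\mathbb E\ln\frac{d\hat\pi}{d\pi}(U).$$
The derivative equals $(\rho+4e^\gamma)\Lambda(U)/\Xi$, with an extra factor $S_i/(2e^\gamma)$ at the two endpoints. By (9), the logarithm of that factor has mean zero. The expectation is therefore $\ln(\rho+4e^\gamma)-\mathbb E\ln S$. ∎

**Corollary 1.** $0.251<\kappa<0.298$.

*Proof:* The lower bound of Theorem 3 gives $\Gamma(49)/7>0.251$. For the other direction, use $\ln(1+x)\le0.805\sqrt x$ and (10). ∎

Let $\Gamma_N(\rho)$ be the capacity of the edge channel with inputs restricted to $\{j\rho/N:0\le j\le N\}$.

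**Lemma 3.** The function $\Gamma$ is continuous and nondecreasing on $[0,\infty)$. For each $\rho$, $\Gamma_N(\rho)\to\Gamma(\rho)$ as $N\to\infty$.

*Proof:* See Appendix C. ∎

## V. The Capacity of the DBMT Channel with Many Particles

Theorem 4 shows that a short slot carries as much information as one use of the edge channel. Theorem 5 extends this to a statement that is uniform in all three intervals. Theorem 6 treats longer guard intervals, for which a finer estimate is needed. Throughout, let
$$\rho_M=\sigma^2M\tau_x\tau.$$

### A. Short Slots

In this subsection $\tau_x,\tau_g,\tau_n$ may depend on $M$. We assume that, for fixed $\tau_0,\theta>0$ and $\rho\ge0$, along a sequence $M\to\infty$,
$$\tau_n\ge\tau_0,\qquad\frac1M\le\tau\le\frac\theta{\sqrt M},\qquad\rho_M\to\rho. \tag{11}$$
Then $p\ge F(\tau_0)$ and $J\le G\le f(c/3)$. Put
$$B_\pm=\frac{Mp}\tau\pm4GM=\frac{Mp}\tau(1+o(1)).$$
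For an integer $N$, let $V_\pm$ be the memoryless channel with input $j\in\{0,\dots,N\}$ whose output is a Poisson process on $(0,\tau]$ with intensity
$$B_\pm+MJ\,\mathbb 1\{t\le j\tau_x/N\}.$$
Given an input law $\pi$, let $R_\pm$ be the output law, and set $\imath_j^\pm=\ln\big(dV_\pm(\cdot|j)/dR_\pm\big)$.

**Lemma 4.** Assume (11). Fix $N$ and $\delta\in(0,1)$, and let $z=\delta/(1+\rho)$. There is a law $\pi$ such that, for all large $M$,
$$\mathbb E_{V_-(\cdot|j)}\,e^{z\imath_j^-}\le e^{z(\Gamma(\rho)+\delta/2)}\qquad\text{for all }j, \tag{12}$$
$$\mathbb E_{V_+(\cdot|j)}\,e^{-z\imath_j^+}\le e^{-z(\Gamma_N(\rho)-\delta/2)}\qquad\text{whenever }\pi_j>0. \tag{13}$$

*Proof:* See Appendix D. ∎

**Theorem 4.** Under (11), $\tau\,\mathsf C_M(\tau_x,\tau_g,\tau_n)\to\Gamma(\rho)$.

*Proof:* Abbreviate $\Gamma=\Gamma(\rho)$ and $\Gamma_N=\Gamma_N(\rho)$. Fix $\delta\in(0,1)$, and put $z=\delta/(1+\rho)$ and $\epsilon=z\delta/4$. Choose $\eta>0$ and $N$, independent of $M$, so that
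$$\frac{4\theta^2}{F(\tau_0)}\left(\eta^2+\frac{f(c/3)^2}N\right)\le\frac\epsilon2,\qquad\Gamma_N\ge\Gamma-\delta. \tag{14}$$
We then fix a sufficiently large $M$, and finally let $K\to\infty$.

*1) Quantizing the interference.* Sample $b_u$ at the multiples of $\eta/(2f_2)$ in $[0,L]$. Round each sample toward zero to a multiple of $\eta/2$, and hold it until the next sample. By (7), the resulting function $\hat b_u$ satisfies $|\hat b_u-b_u|\le\eta$ and $|\hat b_u|\le2G$. The set $\mathcal B$ of all such functions has size
$$|\mathcal B|\le(1+8G/\eta)^{1+2f_2L/\eta}\le e^{\epsilon K}. \tag{15}$$
The last step holds for large $M$ and $K$, because $L=K\tau+\tau_n$ and $\tau\to0$.

For $b\in\mathcal B$, define the background $\beta_b$ as $\lambda_0+Mb$ on $[\tau_n,K\tau]$, and as $Mp/\tau$ on the rest of $[0,L]$. By (5),
$$B_-\le\beta_b\le B_+. \tag{16}$$
Let $\hat u$ be $u$ with its entries rounded down to multiples of $\tau_x/N$, and set $\hat\lambda_u=\beta_{\hat b_u}+MJ\chi_{\hat u}$. For large $M$ we have $\hat\lambda_u\ge Mp/(2\tau)$. By (6), (11), and (14),
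$$\int_{\tau_n}^{K\tau}\frac{(\lambda_u-\hat\lambda_u)^2}{\hat\lambda_u}\le\frac{2\tau}{Mp}\cdot2M^2K\left(\eta^2\tau+\frac{J^2\tau_x}N\right)\le\frac{\epsilon K}2.$$
The integral over the rest of $[0,L]$ is bounded independently of $K$ and $u$. Also, $a\tau\to0$ by (4). Hence $2aL+D_2(Q_{\lambda_u}\|Q_{\hat\lambda_u})\le\epsilon K$ for large $M$ and $K$. Applying (1) twice, with Lemma 1, gives
$$(\mathbb E_{P_u}\phi)^4\le e^{\epsilon K}\,\mathbb E_{Q_{\hat\lambda_u}}\phi\qquad\text{for all }u\text{ and all }0\le\phi\le1. \tag{17}$$

Below, we identify $j$ with the input $j\tau_x/N$. We place the $K$ outputs of $V_\pm$ on the intervals $(\tau_n+t_k,\tau_n+t_k+\tau]$, which tile $(\tau_n,L]$.

*2) Converse.* Take any code with at least $e^{K(\Gamma+2\delta)}$ messages, codewords $u(w)$, and disjoint decoding sets $\mathcal D_w$.

By (16), $Q_{\hat\lambda_u}$ can be generated from the output of $V_-^K$ with input $\hat u$. One adds an independent Poisson process with intensity $\beta_b$ on $[0,\tau_n]$ and $\beta_b-B_-$ on $(\tau_n,L]$, where $b=\hat b_u$. Let $\phi_w(y)$ be the probability that this operation, with $b=\hat b_{u(w)}$, maps $y$ into $\mathcal D_w$. The functions $\phi_w$ that share the same $b$ sum to at most one. Therefore $\sum_w\phi_w\le|\mathcal B|$.

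Let $\imath$ be the sum of the $K$ information densities $\imath^-$ under input $\hat u(w)$. A change of measure gives
$$Q_{\hat\lambda_{u(w)}}(\mathcal D_w)\le\Pr\{\imath>K(\Gamma+\delta)\}+e^{K(\Gamma+\delta)}\,\mathbb E_{R_-^K}\phi_w.$$
By (12) and the Chernoff bound, the first term is at most $e^{-Kz\delta/2}=e^{-2\epsilon K}$. Average over $w$, and use (15), (17), and Jensen's inequality. The probability $P_c$ of correct decoding on the true channel satisfies
$$P_c^4\le e^{\epsilon K}\left(e^{-2\epsilon K}+e^{(\epsilon-\delta)K}\right)\to0,$$
since $\epsilon\le\delta/4$. Thus $\tau\mathsf C_M\le\Gamma+2\delta$.

*3) Achievability.* We may assume $\Gamma>4\delta$. Feinstein's lemma [17] states that, for any input law, threshold $x$, and integer $m$, there is a code with $m$ codewords and maximal error probability at most $\Pr\{\imath\le x\}+me^{-x}$. Here $\imath$ is the information density.

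Apply it to $V_+^K$ with the input law $\pi^K$, the threshold $x=K(\Gamma_N-\delta)$, and $m=\lceil e^{K(\Gamma_N-2\delta)}\rceil$. By (13), the maximal error probability is at most $e^{-2\epsilon K}+2e^{-\delta K}$.

By (15), at least $me^{-\epsilon K}\ge e^{K(\Gamma-4\delta)}$ codewords have the same function $\hat b_u=b$. Keep only these. The receiver knows $b$. It adds an independent Poisson process of intensity $B_+-\beta_b$ and applies Feinstein's decoder on $(\tau_n,L]$. Under $Q_{\hat\lambda_u}$, the decoder sees exactly the output of $V_+^K$. By (17), the error probability $P_e$ of each retained codeword on the true channel satisfies
$$P_e^4\le e^{\epsilon K}\left(e^{-2\epsilon K}+2e^{-\delta K}\right)\to0.$$
Some realization of the added process gives a deterministic decoder with no larger average error. Thus $\tau\mathsf C_M\ge\Gamma-4\delta$. Since $\delta$ was arbitrary, the theorem follows. ∎

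### B. A Uniform Capacity Expression

**Theorem 5.** Fix $c>0$. Under A1–A3,
$$\lim_{M\to\infty}\ \frac1{\sqrt M}\ \sup_{\tau_x>0,\ \tau_g\ge0,\ 0<\tau_n<\infty}\ \left|\,\mathsf C_M(\tau_x,\tau_g,\tau_n)-\frac{\Gamma\big(\sigma(\tau_n)^2M\tau_x(\tau_x+\tau_g)\big)}{\tau_x+\tau_g}\right|=0.$$

*Proof:* It suffices to show that every sequence of parameters with $M\to\infty$ has a subsequence along which the difference is $o(\sqrt M)$. We may assume that $\tau_n$ and $\tau\sqrt M$ converge in $[0,\infty]$. By the definition of $\kappa$,
$$\Gamma(\rho_M)/\tau\le\kappa\sigma\sqrt M. \tag{18}$$

*Case 1: $\tau_n\to0$.* Eventually $G=J$, so Theorem 1 and (3) give $\mathsf C_M\le4\sigma\sqrt M+a_1$. Since $F(t)\sim\sqrt{2t/(\pi c)}\,e^{-c/(2t)}$ as $t\to0$, both $\sigma$ and $a_1$ tend to zero. Together with (18), this shows that both terms of the difference are $o(\sqrt M)$.

In the remaining cases $\tau_n$ stays above a positive constant. Hence $\rho_M\le r\le AM\tau^2$ for a constant $A$.

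*Case 2: $\tau\sqrt M$ has a limit in $(0,\infty)$.* Then $\rho_M$ is bounded, so (11) holds along a subsequence. Theorem 4 and Lemma 3 give $\tau\mathsf C_M-\Gamma(\rho_M)\to0$. Since $1/\tau=O(\sqrt M)$, the claim follows.

*Case 3: $\tau\sqrt M\to0$ or $\infty$.* The ratio $\psi(Ax^2)/x$ tends to zero as $x\to0$ and as $x\to\infty$. Hence $\psi(r)/\tau=o(\sqrt M)$. Theorem 3 gives $\Gamma(\rho_M)\le\psi(r)$, so the second term is $o(\sqrt M)$. If $\tau_n\le M$ or $\tau\ge1/M$, then $\mathsf C_M=o(\sqrt M)$ by Theorem 1 and (4). Otherwise $\mathsf C_M\le2A_c$ by Lemma 2. ∎

The function $\sigma$ is continuous and tends to zero at $0$ and at $\infty$. Let $\sigma^*$ be its maximum.

**Corollary 2.** As $M\to\infty$, uniformly over $0<\tau_n<\infty$,
$$\mathsf C_M(0,\tau_n)=\kappa\,f(\tau_n)\sqrt{\frac M{F(\tau_n)}}+o(\sqrt M).$$
Moreover, $\mathsf C_M^*=\kappa\sigma^*\sqrt M+o(\sqrt M)$.

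*Proof:* If $\tau_g=0$, then $\Gamma(\rho_M)/\tau=\sigma\sqrt M\,\Gamma(\rho_M)/\sqrt{\rho_M}$. As $\tau_x$ varies, $\rho_M$ takes every positive value. Taking suprema in Theorem 5 gives the first claim. The second follows from the first, Theorem 5, and (18). ∎

*Remark 2.* Shorter slots use more particles per second, but this does not explain the gain. Fix $\tau_n$ and let $\Phi=M/\tau$ be the release rate. With $\tau_g=0$ and $\rho_M=49$, Theorem 4 gives a capacity of order $\Phi^{1/3}$. With $\tau_g=\tau_n$, we have $\tau\ge\tau_n$ and $r\le4G^2\Phi\tau^3/p$. Theorem 1 then limits the capacity to $O(\ln\Phi)$.

### C. Longer Guard Intervals

**Theorem 6.** Fix $c$ and $\tau_n$. There are constants $A$ and $\omega_0$ such that, for all $M$ and all $\tau_g\le\tau_n$ with $\omega:=\sigma\sqrt M\,\tau_g\ge\omega_0$,
$$\left|\,\tau_g\,\mathsf C_M(\tau_g,\tau_n)-\ln\frac{\omega^2}{\ln\omega}\right|\le A.$$
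In particular, for each fixed $\tau_g\in(0,\tau_n]$,
$$\mathsf C_M(\tau_g,\tau_n)=\frac{\ln M-\ln\ln M}{\tau_g}+O(1).$$

*Proof:* Take $\ln\omega_0=\max\{1,20f_1\tau_n/J\}$. Put $\ell=\ln\omega$, $H=\ln(\omega^2/\ell)$, and $y=\tau_x/\tau_g$. Then $\ell+1\le H\le2\ell$, $\tau=\tau_g(1+y)$, and $\rho_M=\omega^2y(1+y)$. For every $y>0$,
$$1+\rho_M\le e^H(1+y\ell)(1+y)\le e^{H(1+y)}. \tag{19}$$
For the particular choice $y=1/\ell$,
$$\frac{\ln\rho_M}{1+y}\ge H(1-y)\ge H-2. \tag{20}$$
Since $r=(4G^2/J^2)\rho_M$, Theorem 1, (3), and (19) give
$$\tau_g\mathsf C_M(\tau_g,\tau_n)\le H+\ln(4G^2/J^2)+1+a_1\tau_n.$$
The choice $y=1/\ell$ meets the conditions of Theorem 2. The logarithm in that theorem equals $\ln\rho_M-\ln(320G\tau_n/p)$, and the subtracted term is positive because $p\le G\tau_n$. By (20),
$$\tau_g\mathsf C_M(\tau_g,\tau_n)\ge H-2-\ln(320G\tau_n/p)-a_1\tau_n.\qquad∎$$

For a fixed lifetime, one formula thus gives the leading term for every guard interval between zero and the value used in [1].

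**Corollary 3.** Fix $c$ and $\tau_n$, and let $\Psi_M(\tau_g)=\sup_{\tau_x}\Gamma(\rho_M)/\tau$. As $M\to\infty$,
$$\mathsf C_M(\tau_g,\tau_n)/\Psi_M(\tau_g)\to1\qquad\text{uniformly over }0\le\tau_g\le\tau_n.$$

*Proof:* Theorem 3 gives $\ln(\rho/10)\le\Gamma(\rho)\le\ln(1+\rho)$. By (19) and (20), $\tau_g\Psi_M=H+O(1)$ for $\omega\ge\omega_0$. By Theorem 6, the ratio is as close to one as desired once $\omega$ exceeds a constant $\omega_1$ that does not depend on $M$.

For $\omega\le\omega_1$, the choice $\tau_x=7/(\sigma\sqrt M)$ gives $\Psi_M\ge\sigma\sqrt M\,\Gamma(49)/(7+\omega_1)$. On this range the claim follows from Theorem 5. ∎

## VI. Numerical Results

The product $c\,\sigma(\tau_n)$ depends only on $\tau_n/c$. Table I lists rounded values.

**Table I.** The lifetime factor in Corollary 2.

| $\tau_n/c$ | 0.05 | 0.10 | 0.147 | 0.25 | 0.50 | 1.00 |
|---|---|---|---|---|---|---|
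| $c\,\sigma(\tau_n)$ | 0.58 | 2.15 | 2.47 | 2.02 | 1.05 | 0.43 |

Numerically, $\sigma^*\approx2.47/c$, attained near $\tau_n=0.147c$. With this value, Corollaries 1 and 2 place the limit of $c\,\mathsf C_M^*/\sqrt M$ between $0.62$ and $0.74$ nats, or roughly one bit. At that lifetime, only about $0.9\%$ of the particles reach the receiver.

## VII. Conclusions and Future Work

We characterized the many-particle capacity of the DBMT channel without requiring that particles arrive in order. For a fixed deterministic lifetime, a fixed guard interval $0<\tau_g\le\tau_n$ gives logarithmic growth in $M$. Removing the guard interval gives growth as $\sqrt M$, with a coefficient set by the jump of the delay density and by the capacity of the edge channel.

Several questions remain. We have a single-letter definition of $\kappa$ and bounds on it, but no closed form. We have not estimated the rate of convergence in Theorem 5, and we claim no improvement on the single-particle bounds of [1]. Finally, our achievability proofs use the abrupt end of the lifetime and exact arrival times. They do not cover exponential degradation or a receiver with limited time resolution.

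## Appendix A: Proof of Lemma 1

Number the $n=MK$ particles, and let $g_i$ be $g$ shifted by the release time of particle $i$. Then $\lambda:=\lambda_u=\sum_ig_i$. Put $q=1-p$ and
$$\Sigma_{ij}=\int_{\{\lambda>0\}}\frac{g_ig_j}\lambda.$$
The matrix $\Sigma$ is positive semidefinite, its entries are nonnegative, and $\Sigma\mathbf 1=p\mathbf 1$. Its eigenvalues therefore lie in $[0,p]$. Since $g_i\le G$, its trace is at most $GL$.

On sets $\{y_1,\dots,y_m\}$, use the reference measure $dy_1\cdots dy_m/m!$. The densities of $P_u$ and $Q_\lambda$ are, respectively,
$$q^{n-m}\sum_{i_1,\dots,i_m\text{ distinct}}\ \prod_lg_{i_l}(y_l)\qquad\text{and}\qquad e^{-np}\prod_l\lambda(y_l).$$
Square the first, divide by the second, and integrate. This gives
$$e^{D_2(P_u\|Q_\lambda)}=e^{np}\sum_{m=0}^nq^{2(n-m)}\sum_{|\mathcal I|=|\mathcal J|=m}\operatorname{per}\Sigma_{\mathcal I,\mathcal J},$$
where $\operatorname{per}$ is the permanent.

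Let $\zeta$ be a circular complex Gaussian vector with covariance $\Sigma$. Wick's formula states that $\mathbb E\prod_{i\in\mathcal I}\zeta_i\prod_{j\in\mathcal J}\bar\zeta_j$ equals $\operatorname{per}\Sigma_{\mathcal I,\mathcal J}$ if $|\mathcal I|=|\mathcal J|$, and zero otherwise. Hence
$$e^{D_2(P_u\|Q_\lambda)}=e^{np}\,\mathbb E\prod_i|q+\zeta_i|^2\le s^{-n}e^{-nq}\,\mathbb Ee^{s\|q\mathbf 1+\zeta\|^2},$$
where we applied $x\le s^{-1}e^{sx-1}$ to each factor.

Because $\mathbf 1$ is an eigenvector of $\Sigma$, the last Gaussian expectation equals
$$\det(I-s\Sigma)^{-1}\exp\frac{nsq^2}{1-sp}.$$
Since $sq\le1-sp$, the exponential is at most $e^{nq}$. By convexity, $-\ln(1-sx)\le-(x/p)\ln(1-sp)$ for $0\le x\le p$. Summing over the eigenvalues,
$$D_2(P_u\|Q_\lambda)\le n\ln\frac1s+\frac{GL}p\ln\frac1{1-sp}.$$
Finally, $n\le ML/\tau$. ∎

## Appendix B: Proof of Lemma 2

Give the receiver the identity of every particle. The $MK$ outputs are then conditionally independent given the input. Hence $\mathsf C_M\le MI_1/\tau$, where $I_1$ is the supremum of the mutual information between one release time and the output of one particle.

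Let $g_v(t)=g(t-v)$ and $\bar g=\sup_{0\le v\le\tau}g_v$. Take the measure with density $\bar g$ and mass $1-p$ on the erasure symbol. Normalize it by its total mass, which is $1+\int(\bar g-g_v)$. The divergence of the output under input $v$ from this law is at most
$$\int\Big(g_v\ln\frac{g_v}{\bar g}+\bar g-g_v\Big)\le\int\frac{(\bar g-g_v)^2}{\bar g}.$$
For $t\le\tau_n$, the last integrand is at most
$$4\big(\sqrt{\bar g}-\sqrt{g_v}\big)^2\le4\tau^2\sup_{0\le w\le1}\big|(\sqrt f)'(t-w)\big|^2.$$
The supremum is integrable, because $(\sqrt f)'$ is bounded and is $O(t^{-7/4})$ at infinity. For $\tau_n<t\le\tau_n+\tau$, the integrand is at most $\bar g(t)=O(\tau_n^{-3/2})$. It vanishes for larger $t$. Thus $I_1\le A_c(\tau^2+\tau\tau_n^{-3/2})$. ∎

## Appendix C: Proof of Lemma 3

Monotonicity follows by restricting the input to a shorter interval.

For the channel with parameter $\rho+h$, the output on $[0,\rho]$ is an edge channel with input $\min\{U,\rho\}$. The increments after $\rho$ form an edge channel with input $(U-\rho)^+$. The two are conditionally independent given $U$. By Theorem 3,
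$$\Gamma(\rho+h)\le\Gamma(\rho)+\Gamma(h)\le\Gamma(\rho)+h/6,$$
which proves continuity.

Given any input $U$, round it down to the grid to get $U_N$, and generate $Z_N$ with the same Brownian motion. Then $(U_N,Z_N)\to(U,Z)$ almost surely in $[0,\rho]\times C[0,\rho]$. Relative entropy is lower semicontinuous under weak convergence, so $\liminf_N\Gamma_N(\rho)\ge I(U;Z)$. Since $\Gamma_N\le\Gamma$, the claim follows. ∎

## Appendix D: Proof of Lemma 4

*The Gaussian channel.* If $\rho>0$, a sufficient statistic for grid inputs is
$$\xi_l=Z(l\rho/N)-Z((l-1)\rho/N)-\frac\rho{2N},\qquad l=1,\dots,N.$$
Under input $j$, these are independent Gaussian variables with variance $\rho/N$ and mean $(x_l-\frac12)\rho/N$, where $x_l=\mathbb 1\{l\le j\}$. If $\rho=0$, they are all zero, and the argument below is unchanged.

Let $\pi$ achieve $\Gamma_N(\rho)$. The information density is
$$\imath_j(\xi)=\sum_{l\le j}\xi_l-\ln\sum_{i=0}^N\pi_i\exp\sum_{l\le i}\xi_l. \tag{21}$$
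The Kuhn–Tucker conditions give $\mathbb E_j\imath_j\le\Gamma_N(\rho)$, with equality when $\pi_j>0$.

Each partial derivative of (21) lies in $[-1,1]$. As a function of the $N$ standardized Gaussian variables, $\imath_j$ is therefore $\sqrt\rho$-Lipschitz. A $b$-Lipschitz function $h$ of a standard Gaussian vector satisfies $\mathbb Ee^{s(h-\mathbb Eh)}\le e^{s^2b^2/2}$ for all real $s$ [18, Thm. 5.5]. Hence
$$\mathbb E_je^{\pm z\imath_j}\le\exp\big(\pm z\,\mathbb E_j\imath_j+z^2\rho/2\big).$$
Since $z^2\rho<z\delta$, the Gaussian channel satisfies (12) and (13) with strict inequality.

*The Poisson channels.* For $V_\pm$, set $m=B_\pm\tau_x/N$ and $\vartheta=MJ/B_\pm$. By (11), $\vartheta\to0$ and $m\vartheta^2\to\rho/N$. Let $n_l$ count the points in $((l-1)\tau_x/N,l\tau_x/N]$, and put
$$\xi_l=n_l\ln(1+\vartheta)-m\vartheta.$$
Then $\imath_j^\pm$ is the same function (21) of these variables. Under input $j$, the $n_l$ are independent Poisson variables with means $m(1+\vartheta)^{x_l}$. For every real $s$,
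$$\ln\mathbb E_je^{s\xi_l}=m\left[(1+\vartheta)^{x_l+s}-(1+\vartheta)^{x_l}-s\vartheta\right]\longrightarrow\frac\rho{2N}\left(s^2+(2x_l-1)s\right).$$
Thus $\xi$ converges in law to its Gaussian counterpart, and each of its exponential moments stays bounded. The function (21) is continuous and satisfies $|\imath_j(\xi)|\le\sum_l|\xi_l|$. By uniform integrability, the expectations in (12) and (13) converge to their Gaussian values. There are finitely many $j$, so both inequalities hold for all large $M$. ∎

## References

[1] N. Farsad, Y. Murin, A. Eckford, and A. Goldsmith, "Capacity limits of diffusion-based molecular timing channels," arXiv:1602.07757. Journal version in *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, 2018.

[2] K. V. Srinivas, A. W. Eckford, and R. S. Adve, "Molecular communication in fluid media: The additive inverse Gaussian noise channel," *IEEE Trans. Inf. Theory*, 2012.

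[3] H. Li, S. M. Moser, and D. Guo, "Capacity of the memoryless additive inverse Gaussian noise channel," *IEEE J. Sel. Areas Commun.*, 2014.

[4] C. Rose and I. S. Mian, "Inscribed matter communication," Parts I and II, arXiv:1606.05023 and arXiv:1606.05036.

[5] A. W. Eckford and C.-B. Chae, "Scaling laws for molecular communication," arXiv:1404.0346.

[6] H. Arjmandi, G. Aminian, A. Gohari, M. Nasiri-Kenari, and U. Mitra, "Capacity of diffusion based molecular communication networks over LTI-Poisson channels," arXiv:1410.3988.

[7] Y. Murin, N. Farsad, M. Chowdhury, and A. Goldsmith, "Time-slotted transmission over molecular timing channels," *Nano Commun. Netw.*, 2017.

[8] Y. Murin, N. Farsad, M. Chowdhury, and A. Goldsmith, "Exploiting diversity in molecular timing channels via order statistics," arXiv:1801.05567.

[9] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341.

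[10] V. Zacharovas and H.-K. Hwang, "A Charlier-Parseval approach to Poisson approximation and its applications," arXiv:0810.4756.

[11] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, 1999.

[12] J. Tang and Y. Polyanskiy, "Capacity of noisy permutation channels," *IEEE Trans. Inf. Theory*, 2023.

[13] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[14] D. Dufresne, "The distribution of a perpetuity, with applications to risk theory and pension funding," *Scand. Actuar. J.*, 1990.

[15] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.*, 1985.

[16] N. O'Connell and M. Yor, "Brownian analogues of Burke's theorem," *Stochastic Process. Appl.*, 2001.

[17] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge Univ. Press, 2025.

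[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
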